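# A Short Proof of Optimal Rates in Continual Linear Regression via Suffix Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Levinstein et al. (2025) proved that, for jointly realizable regression tasks in random order, an increasing regularization schedule brings the expected loss to $O(1/k)$ after $k$ tasks. Their theorem covers both an explicit $\ell_2$ penalty and a finite budget of gradient steps. Its proof passes through time-varying surrogate losses, an auxiliary sequence of averaged iterates, and a hand-designed weight sequence. We give a proof that needs none of these. Learning a task under either scheme satisfies the textbook distance inequality of a single gradient step on the original loss. Summing this inequality over suffixes of the task sequence, in the manner of Shamir and Zhang, yields a one-line scalar recursion and the theorem. The schedules are unchanged, the constant drops from $20$ to $9$, and the argument applies to all smooth convex realizable tasks.

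## 1 Introduction

A continual learner trains on one task at a time, and each update may damage what it learned before. A standard remedy is to limit how far one task can move the parameters, either by penalizing the movement or by stopping training early.

Levinstein et al. [1] analyzed both remedies for realizable linear regression under random task orderings. Their main theorem shows that a specific increasing regularization schedule attains an expected loss of $O(1/k)$, matching their lower bound for arbitrary algorithms.

Their proof has four stages:

1. Each scheme is rewritten as a gradient step on a quadratic surrogate, defined by a matrix function of the data.
2. The surrogates are compared with the true loss from above and below.
3. The averaged-comparator method of Zamani and Glineur [2] is extended to objectives that change over time.
4. A weight sequence is supplied, and the resulting coefficients are checked to be nonnegative.

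We replace these stages with two short lemmas. The only comparators are the common solution and the past iterates, and the only loss is the original one.

**Summary of contributions.**

- We show that both schemes obey the distance inequality of one gradient step, with no loss in the constant (Lemma 1). The surrogates are therefore unnecessary.
- We show that the suffix argument of Shamir and Zhang [3], weighted by the step sizes, already gives the optimal rate for this schedule (Lemma 2). The auxiliary sequence and its weights are therefore unnecessary.
- We obtain the main theorem of [1] with a smaller constant (Theorem 1), its extension to smooth convex tasks, and the general last-iterate SGD bound on which [1] relies (Corollaries 1 and 2).

**Table 1: The two proofs.** The last row gives $C$ in the bound $CR^2\|w_0-w_\star\|^2/(k+1)$.

| | Levinstein et al. [1] | This paper |
|---|---|---|
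| Losses analyzed | Time-varying spectral surrogates | The original losses |
| Comparators | Weighted averages of $w_\star$ and past iterates | $w_\star$, or one past iterate |
| Auxiliary weights | Designed and verified | None |
| Tasks | Least squares | Smooth and convex |
| Constant $C$ | $20$ | $9$ |

## 2 Setting: Two regularized schemes and their effective step size

There are $M$ tasks $(X_m,y_m)$, with $X_m\in\mathbb R^{n_m\times d}$ and $y_m\in\mathbb R^{n_m}$. Norms are Euclidean for vectors and spectral for matrices. Put $R=\max_m\|X_m\|>0$. The learner starts from a fixed $w_0\in\mathbb R^d$ and meets task $\tau_t$ at iteration $t=1,\dots,k$.

**Definition 1 (Average loss).** The task losses and their average are
$$
\mathcal L(w;m)=\tfrac12\|X_mw-y_m\|^2,\qquad \mathcal L(w)=\frac1M\sum_{m=1}^M\mathcal L(w;m).
$$

**Explicit regularization (Scheme 1).** Given $\lambda_t>0$, set
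$$
w_t=\arg\min_w\Big\{\mathcal L(w;\tau_t)+\tfrac{\lambda_t}{2}\|w-w_{t-1}\|^2\Big\}.
$$

**Implicit regularization (Scheme 2).** Given $\gamma_t\in(0,1/R^2)$ and a positive integer $N_t$, obtain $w_t$ from $w_{t-1}$ by $N_t$ gradient steps of size $\gamma_t$ on $\mathcal L(\cdot;\tau_t)$.

**Effective step size.** The analysis depends on these parameters only through
$$
\eta_t=1/\lambda_t\quad\text{(Scheme 1)},\qquad\qquad \eta_t=\gamma_tN_t\quad\text{(Scheme 2)}.
$$
Stronger regularization means a smaller $\eta_t$. All schedules are deterministic.

## 3 Learning a task obeys the inequality of one gradient step

The first lemma is deterministic and does not use realizability.

**Lemma 1 (One-task inequality).** *Let $f=\mathcal L(\cdot;m)$, and let either scheme map $w$ to $w'$ on task $m$ with effective step size $\eta$. Then, for every $u\in\mathbb R^d$,*
$$
\|w'-u\|^2\le\|w-u\|^2+2\eta f(u)-2\eta(1-\eta R^2)f(w).
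$$

**Proof idea.** For a single gradient step, this is the usual expansion of the square. The two schemes evaluate gradients at points other than $w$, but convexity limits how far the loss at those points can fall below $f(w)$. The resulting error is no larger than the usual second-order term. The proof is in Appendix A.

## 4 Rates under joint realizability and random orderings

**Assumption 1 (Joint realizability).** Some $w_\star$ satisfies $X_mw_\star=y_m$ for every $m$.

**Definition 2 (Random ordering with replacement).** The indices $\tau_1,\tau_2,\dots$ are independent and uniform on $\{1,\dots,M\}$.

### 4.1 The optimal rate via suffix sums

The following is the main theorem of [1, Section 4.2], which is stated there for $k\ge2$ with $20$ in place of $9$.

**Theorem 1 (Increasing regularization).** *Let Assumption 1 hold, let the ordering be random with replacement, and let $k\ge1$. Run either*

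*(i) Scheme 1 with $\displaystyle\lambda_t=\frac{13R^2}{3}\cdot\frac{k+1}{k-t+2}$, or*

*(ii) Scheme 2 with $\gamma_t\in(0,1/R^2)$ and budgets $\displaystyle N_t=\frac{3}{13\gamma_tR^2}\cdot\frac{k-t+2}{k+1}$.*

*Then*
$$
\mathbb E\,\mathcal L(w_k)\le\frac{9R^2\|w_0-w_\star\|^2}{k+1}.
$$

As in [1], $N_t$ counts steps, so (ii) refers to any $\gamma_t$ that makes it an integer.

**Proof technique: Two comparators.** Sum Lemma 1 from iteration $s$ to the end. The comparator $u=w_\star$ bounds the total weighted loss of the run. The comparator $u=w_{s-1}$ shows that the first term of each suffix sum is at least a definite fraction of that sum. Deleting terms from the front therefore shrinks the sum at a known rate, until only the last iterate is left. The next lemma records this.

**Lemma 2 (Suffix recursion).** *Let $f(\cdot;1),\dots,f(\cdot;M)$ be real-valued functions that vanish at $w_\star$, with average $F$. Let the ordering be random with replacement, and let each $w_t$ be determined by $\tau_1,\dots,\tau_t$. Fix $\kappa>0$ and $\eta_1,\dots,\eta_{k+1}\in(0,1/\kappa)$. Suppose that, for all $t\le k+1$ and all $u$,*
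$$
\|w_t-u\|^2\le\|w_{t-1}-u\|^2+2\eta_tf(u;\tau_t)-2\eta_t(1-\kappa\eta_t)f(w_{t-1};\tau_t).\tag{1}
$$
*Write $S_s=\sum_{t=s}^{k+1}\eta_t$. Then*
$$
(1-\kappa\eta_{k+1})\,\mathbb EF(w_k)\le\frac{\|w_0-w_\star\|^2}{2S_1}\prod_{s=1}^k\Big(1+\frac{\kappa\eta_s^2}{S_{s+1}}\Big).\tag{2}
$$
*In particular, if $\eta_t=\eta\,\frac{k-t+2}{k+1}$ with $\kappa\eta\le\frac12$, then*
$$
\mathbb EF(w_k)\le\frac{e^{3\kappa\eta}\,\|w_0-w_\star\|^2}{\eta\,(k+1)}.\tag{3}
$$

Appendix B proves Lemma 2 and Theorem 1.

### 4.2 Extensions beyond least squares

Call a function *admissible* if it is convex, nonnegative, has a $\beta$-Lipschitz gradient, and vanishes at $w_\star$. Any convex $\beta$-smooth function minimized at $w_\star$ becomes admissible once its minimum is subtracted.

**Corollary 1 (Smooth convex tasks).** *Lemma 1 and Theorem 1 hold for admissible task losses, with $\beta$ in place of $R^2$ throughout.*

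The same two lemmas recover the last-iterate SGD bound of [1], whose constant there is $9/2$.

**Corollary 2 (Time-varying surrogates).** *Let $\eta_t=\eta\frac{k-t+2}{k+1}$ with $0<\eta\le\frac3{13\beta}$. Let $f(\cdot;m)$ and $f^{(t)}(\cdot;m)$ be admissible, with*
$$
f^{(t)}(\cdot;m)\le f(\cdot;m)\le(1+\beta\eta_t)f^{(t)}(\cdot;m)\qquad\text{for all }m\text{ and all }t\le k.
$$
*Under a random ordering with replacement, the iterates $w_t=w_{t-1}-\eta_t\nabla f^{(t)}(w_{t-1};\tau_t)$ satisfy*
$$
\mathbb EF(w_k)\le\frac{4\|w_0-w_\star\|^2}{\eta(k+1)},
$$
*where $F$ is the average of the $f(\cdot;m)$.*

Both corollaries are proved in Appendix C. Theorem 1 depends on neither.

## 5 Related work

**Suffix arguments.** Comparing against a past iterate over a suffix is the idea of Shamir and Zhang [3]. Versions weighted by the step sizes appear in Lin, Rosasco and Zhou [4] and Orabona [5]. The closest precedents for Lemma 2 are Evron et al. [6] and an appendix of Attia et al. [7]. They apply this idea to realizable problems with a constant step size, where it gives $O(\log k/k)$ after tuning. Lemma 2 is a variable-step form of that argument, and we do not claim the technique. Our contribution is to observe that it suffices for the optimal rate, and that Lemma 1 lets it act on the continual schemes directly.

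**Averaged comparators and Moreau envelopes.** The method of Zamani and Glineur [2] underlies [1] and the main results of [7, 8]. That linear decay removes the logarithm from last-iterate bounds is known from [2] and Defazio et al. [9]. Grimmer and Shen [10] obtained exact bounds for smooth SGD through an auxiliary sequence, which they interpret using Moreau envelopes. Condat and Richtárik [11] made the envelope itself the potential. Both works assume unbiased gradients with prescribed variance bounds. Here the update is a biased gradient estimate whose noise scales with the current loss, so their theorems do not apply as stated. Our proof requires no envelope and no smooth interpolation inequalities.

**Constant step sizes.** Dereziński and Dong [12] proved an $O(1/k)$ last-iterate rate for realizable least squares with a constant step size, including randomized Kaczmarz. Schliserman and Koren [13] gave a multiscale proof that also covers smooth convex losses, up to logarithmic factors. These results show that an increasing schedule is not the only route to the optimal order. They do not give Theorem 1, in which the update rule changes at every iteration.

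**Proximal and local steps.** The Scheme 1 half of Lemma 1 starts from the standard proximal inequality; see Bertsekas [14]. The Scheme 2 half bounds the drift of the inner iterates, as is customary for local SGD [15]. For other last-iterate analyses of proximal methods, see Cai and Diakonikolas [16] and Vaidyan et al. [17].

## 6 Discussion

**Why the schedule helps.** Inequality (2) separates the deterministic rate $1/S_1$ from a factor of at most $\exp\big(R^2\sum_s\eta_s^2/S_{s+1}\big)$. For a fixed strength $\eta_t\equiv\eta$, the sum is $\eta(1+\frac12+\dots+\frac1k)$. Keeping the factor bounded then requires $\eta R^2=O(1/\log k)$, which gives the $O(\log k/k)$ order that [1] obtains for fixed regularization. Under linear decay, $\eta_s^2$ and $S_{s+1}$ are both quadratic in the number of remaining tasks. Each ratio is then $O(\eta/k)$, and the sum is $O(\eta)$. The value $3/13$ plays no special role: (3) covers every $\eta R^2\le1/2$.

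**Future work.** We have not revisited the lower bounds of [1] or its stability argument for the seen-task loss. Our proof uses sampling with replacement only to make each new task independent of the past. It would be interesting to find an equally short proof for sampling without replacement.

## Appendix A. Proof of the one-task inequality

**Recall (Lemma 1).** With $G=R\sqrt{2f(w)}$, the claim reads
$$
\|w'-u\|^2-\|w-u\|^2\le2\eta\big(f(u)-f(w)\big)+\eta^2G^2.
$$

*Proof.* Write $(X,y)$ for the task. For every $v$,
$$
\|\nabla f(v)\|^2=\|X^\top(Xv-y)\|^2\le2R^2f(v).
$$
In particular $\|\nabla f(w)\|\le G$, so convexity gives
$$
f(v)\ge f(w)-G\|v-w\|\qquad\text{for all }v.\tag{4}
$$

*Scheme 1.* The optimality condition is $w'=w-\eta\nabla f(w')$. Put $r=\|w'-w\|$. By convexity and then (4),
$$
\begin{aligned}
\|w'-u\|^2-\|w-u\|^2&=2\eta\langle\nabla f(w'),u-w'\rangle-r^2\\
&\le2\eta\big(f(u)-f(w')\big)-r^2\\
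&\le2\eta\big(f(u)-f(w)\big)+2\eta Gr-r^2.
\end{aligned}
$$
Finally, $2\eta Gr-r^2\le\eta^2G^2$.

*Scheme 2.* Let $v_0=w,v_1,\dots,v_N=w'$ be the inner iterates, so that $\eta=\gamma N$. Each step multiplies the residual $Xv_j-y$ by $I-\gamma XX^\top$, which has norm at most $1$. Hence $f(v_j)\le f(w)$, so $\|\nabla f(v_j)\|\le G$ and $\|v_j-w\|\le j\gamma G$. By convexity and then (4),
$$
\begin{aligned}
\|v_{j+1}-u\|^2-\|v_j-u\|^2&=2\gamma\langle\nabla f(v_j),u-v_j\rangle+\gamma^2\|\nabla f(v_j)\|^2\\
&\le2\gamma\big(f(u)-f(v_j)\big)+\gamma^2G^2\\
&\le2\gamma\big(f(u)-f(w)\big)+(2j+1)\gamma^2G^2.
\end{aligned}
$$
Sum over $j=0,\dots,N-1$ and use $\sum_j(2j+1)=N^2$. ∎

## Appendix B. Proofs for the increasing schedule

**Recall (Theorem 1).** Under either schedule, $\mathbb E\,\mathcal L(w_k)\le9R^2\|w_0-w_\star\|^2/(k+1)$.

*Proof.* In both cases $\eta_t=\eta\frac{k-t+2}{k+1}$ with $\eta=\frac3{13R^2}$. For the analysis only, append one iteration of Scheme 1 on a fresh task $\tau_{k+1}$, with $\eta_{k+1}=\eta/(k+1)$. This does not change $w_k$. Lemma 1 gives (1) with $f=\mathcal L$ and $\kappa=R^2$, so (3) applies with $\kappa\eta=3/13$. The resulting constant is $\frac{13}3e^{9/13}<\frac{26}3<9$, because $9/13<\ln2$. ∎

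### B.1 Proof of Lemma 2

Define the suffix sums
$$
T_s=\sum_{t=s}^{k+1}\eta_t(1-\kappa\eta_t)\,\mathbb EF(w_{t-1}),\qquad s=1,\dots,k+1.
$$
Let $u$ be determined by $\tau_1,\dots,\tau_{s-1}$. For $t\ge s$, the index $\tau_t$ is independent of $(u,w_{t-1})$, so taking expectations in (1) replaces $f(\cdot;\tau_t)$ by $F$. Summing over $t=s,\dots,k+1$ and dropping the final squared distance gives
$$
2T_s\le\mathbb E\|w_{s-1}-u\|^2+2S_s\,\mathbb EF(u).
$$
The choices $u=w_\star$ and $u=w_{s-1}$ give, respectively,
$$
T_1\le\tfrac12\|w_0-w_\star\|^2\qquad\text{and}\qquad\mathbb EF(w_{s-1})\ge T_s/S_s.
$$
By the second inequality and $S_s=S_{s+1}+\eta_s$, for $s\le k$,
$$
T_{s+1}=T_s-\eta_s(1-\kappa\eta_s)\,\mathbb EF(w_{s-1})\le\big(S_{s+1}+\kappa\eta_s^2\big)\frac{T_s}{S_s}.
$$
Divide by $S_{s+1}$ and iterate over $s=1,\dots,k$. Since $T_{k+1}/S_{k+1}=(1-\kappa\eta_{k+1})\,\mathbb EF(w_k)$, this proves (2).

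For the linear schedule, put $\delta=\eta/(k+1)$ and $n=k-s+2$. Then $\eta_s=\delta n$ and $S_{s+1}=\delta n(n-1)/2$, so
$$
\frac{\eta_s^2}{S_{s+1}}=\frac{2\delta n}{n-1}.
$$
This equals $4\delta$ for $n=2$ and is at most $3\delta$ for $n\ge3$. The $k$ ratios thus sum to at most $(3k+1)\delta\le3\eta$, and the product in (2) is at most $e^{3\kappa\eta}$. Finally, since $\kappa\eta\le\frac12$,
$$
2S_1(1-\kappa\eta_{k+1})=\eta(k+2)\Big(1-\frac{\kappa\eta}{k+1}\Big)\ge\eta(k+1).
$$
This proves (3). ∎

## Appendix C. Proofs of the extensions

*Proof of Corollary 1.* Besides convexity, Appendix A uses two properties of $f$: the bound $\|\nabla f\|^2\le2R^2f$, and that an inner step does not increase $f$. For admissible $f$, both hold with $\beta$ in place of $R^2$. They follow from
$$
0\le f\big(v-\gamma\nabla f(v)\big)\le f(v)-\tfrac\gamma2\|\nabla f(v)\|^2\qquad(0<\gamma\le1/\beta),
$$
taking $\gamma=1/\beta$ for the first. Appendix B then applies unchanged. ∎

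*Proof of Corollary 2.* Append one iteration with $f^{(k+1)}=f$. By Corollary 1, Lemma 1 applies to the single gradient step on $f^{(t)}(\cdot;\tau_t)$. Put $x=\beta\eta_t$. Omitting the task index, we have $f^{(t)}(u)\le f(u)$ and
$$
(1-x)f^{(t)}(w_{t-1})\ge\frac{1-x}{1+x}\,f(w_{t-1})\ge(1-2x)f(w_{t-1}).
$$
Thus (1) holds with $\kappa=2\beta$. Now $\kappa\eta\le6/13<1/2$, and (3) gives the constant $e^{18/13}<4$. ∎
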